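# Batch Normalization and ReLU before Addition in Deep Residual Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch normalization is expected to make the variance of a random residual network grow linearly with depth and to prevent rank collapse. We show that both expectations fail for Taki's block $z+\mathrm{ReLU}(W\,\mathrm{BN}(z))$, with fully connected Gaussian layers of any fixed width. For Gaussian inputs and population statistics, the variance almost surely grows quadratically and all channels become perfectly correlated. At depth $L$, the mean square of the signal backpropagated to a fixed layer is $L^{2+o(1)}$, although this signal stays bounded for almost every single input. For a finite batch of at least three distinct inputs with no constant channel, with positive probability the normalized features isolate one input and merge all the others, while the exact Jacobians stay bounded. This probability tends to one for large Gaussian batches.

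## 1 Introduction

Shortcut connections [1] and batch normalization [2] together make very deep networks trainable. Taki [3] gave an early explanation by studying the block

$$z_{\ell+1}=z_\ell+f(W_{\ell+1}\hat z_\ell),\tag{1}$$

where $\hat z_\ell$ is the batch normalized $z_\ell$. For the identity activation and an infinite batch, he found that the outputs and the backpropagated deltas of a network of depth $L$ obey

$$\mathrm{Var}[z_\ell]\propto\ell,\qquad \mathrm{Var}[\delta_\ell]\propto L/\ell .\tag{2}$$

He obtained the same laws with a ReLU placed before the weights, and suggested that the second is universal. His experiments, however, use a convolutional version of (1) with $f=\mathrm{ReLU}$, a case in which the calculation was not completed.

This branch has a positive mean, which looks harmless because batch normalization subtracts means. In this paper we ask: **does batch normalization really remove the mean of a ReLU branch?**

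It does not. The mean is proportional to the norm of the individual normalized sample, and only its average over the batch is subtracted. The remainder pushes all channels in the same direction and amplifies itself. For Gaussian weights, Gaussian inputs and an infinite batch, we prove that at every fixed width, almost surely,

$$\mathrm{Var}[z_\ell]\sim\frac{n\mathrm{Var}[w]}{2\pi}\,\ell^2,\qquad \mathrm{Var}[\delta_\ell]=(L/\ell)^2L^{o(1)}.\tag{3}$$

Here $n$ is the width, and the variances are over the input and an independent standardized output delta. The correlation between any two channels tends to one. The explosion in (3) comes from rare inputs: for almost every input, the deltas are bounded uniformly in the depth.

For a finite batch of $N\ge3$ distinct inputs with no constant channel, we prove that with positive probability every normalized channel converges to the same permutation of

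$$\Big(\sqrt{N-1},\ -\tfrac1{\sqrt{N-1}},\ \dots,\ -\tfrac1{\sqrt{N-1}}\Big).\tag{4}$$

The gradients then do not explode at all. The probability tends to one for large Gaussian batches.

Earlier analyses of batch normalized ResNets [4][5][6] end the branch with a weight layer and find linear growth of the variance or power laws for the gradient. Daneshmand et al. [7] proved that batch normalization prevents rank collapse in linear networks. Gradients explode exponentially in wide networks without shortcuts [8], while Meterez et al. [9] bounded them for linear networks with orthogonal weights. He et al. [10] noted that a ReLU before the addition makes the signal monotone and lowers accuracy. Everett [11] showed that such a branch creates a coherent mean which collapses the rank, in a setting that excludes batch normalization.

The closest work is Nachum et al. [12]. They observed one sample leaving a merging cluster in plain ReLU networks with recentering but no rescaling. They proved this for a simplified model, together with a stability result for Gaussian layers. For the block (1) we prove convergence with Gaussian weights, finite width and complete batch normalization, and we also determine the growth of the deltas.

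## 2 Collapse under Batch Normalization

The input $z_0=x$ has a law $\nu$ on $\mathbb R^n$, and each coordinate has finite positive variance. This law is either the data distribution or the uniform law on a finite batch. We write $\langle\cdot\rangle$ for averages over $\nu$, $\mathrm E$ for expectation over weights, and $\mathrm E_k$ for expectation given $W_1,\dots,W_k$. The model is (1) with $f(u)=u_+=\max(u,0)$ and

$$y_\ell=z_\ell-\langle z_\ell\rangle,\quad \sigma_{\ell,i}^2=\langle y_{\ell,i}^2\rangle,\quad D_\ell=\mathrm{diag}(\sigma_{\ell,i}),\quad \hat z_\ell=D_\ell^{-1}y_\ell .$$

The weights are i.i.d. centered Gaussians whose variance does not depend on the depth. Almost surely no $\sigma_{\ell,i}$ vanishes. Indeed, the increment of $y_{\ell,i}$ is positively homogeneous in the $i$-th row of $W_{\ell+1}$, so it equals $-y_{\ell,i}\neq0$ for at most one row on each ray.

For $v,v'\in\mathbb R^n$ we use averages over channels:

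$$\bar v=\tfrac1n\textstyle\sum_i v_i,\quad (v,v')=\tfrac1n\sum_i v_iv_i',\quad |v|^2=(v,v),\quad |v|_1=\tfrac1n\sum_i|v_i|,\quad v^\perp=v-\bar v\mathbf 1 .$$

For a function $g$ of the input, $\|g\|_p=\langle|g|^p\rangle^{1/p}$ and $\|g\|=\|g\|_2$. For matrices, $|\cdot|$ is the Frobenius norm. We put

$$u_\ell=\bar y_\ell,\qquad \Sigma_\ell=\|y_\ell\|,\qquad r_\ell=|\hat z_\ell|,\qquad\text{so that }\|r_\ell\|=1 .$$

Dividing the inputs and weights by $\sqrt{n\mathrm{Var}[w]/2\pi}$ changes neither $\hat z_\ell$ nor the Jacobians between layers. **From now on we use these units**, in which $\mathrm{Var}[w]=2\pi/n$. A row $w$ of weights then satisfies

$$\mathrm Ef(w\cdot v)=|v|,\qquad \mathrm Ef(w\cdot v)^2=\pi|v|^2,\qquad \mathrm E[f'(w\cdot v)\,w\cdot v']=(v,v')/|v| .\tag{5}$$

We set $f'(0)=0$, so the last expectation is zero when $v=0$.

Finally, we define the set of large inputs

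$$\mathcal X_K=\{x:\ |y_0(x)|_1+2\bar y_0(x)>K\}.$$

We call $\nu$ *far-reaching* if $\nu(\mathcal X_K)>0$ for every $K$. This includes every law with full support and every unbounded law that is symmetric about its mean.

### 2.1 Forward propagation

#### Drift and noise

By (5), the expected increment of every channel of $y_k$ is $r_k-\langle r_k\rangle$. We therefore write

$$y_k=U_k\mathbf 1+M_k,\qquad U_0=u_0,\qquad U_{k+1}=U_k+r_k-\langle r_k\rangle .\tag{6}$$

Then $\|U_{k+1}-U_k\|\le1$, and $M_k$ is a martingale with $\mathrm E_k\|M_{k+1}-M_k\|^2\le\pi$. Doob's inequality on dyadic blocks gives

$$\mathrm E\|\Xi\|^2\le\sum_{j\ge0}4\pi\,2^{j+1}2^{-1.2j}<\infty,\qquad \Xi(x)=\sup_{k\ge1}\frac{|M_k(x)-M_0(x)|}{k^{0.6}} .\tag{7}$$

We describe the centered function $U=U_k$ by

$$S=\|U\|,\quad A=\|U_+\|,\quad B=\|U_-\|,\quad m=\langle U_+\rangle=\langle U_-\rangle,\quad \theta=\frac mA,\quad \varepsilon=\frac{2\|M\|+4}{S}.$$

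When the index $k$ is omitted, a prime on these quantities denotes the next layer. Normalizing each channel in (6) gives

$$\big\|r-|U|/S\big\|\le\big\|\hat z-(U/S)\mathbf 1\big\|\le2\|M\|/S .\tag{8}$$

The drift thus follows a scalar rule up to an error:

$$U'=U+\frac{|U|-2m}{S}+e,\qquad \|e\|\le\frac{2\|M\|}{S}.\tag{9}$$

**Lemma 1.** *If $S\ge2$ and $g=1+(1-2\theta^2)/S$, then*

- *(a) $|S'-S-1+2B^2/S^2|\le\varepsilon$;*
- *(b) $A'\ge gA-\varepsilon$;*
- *(c) $B'\le(1-1/S)B+2m/S+\varepsilon$;*
- *(d) $m'\le gm+\varepsilon$, and also $m'\le m+(1-2\nu(U>1))\,m/S+\varepsilon$.*

*Proof.* The increment $h=U'-U$ has norm at most one, so $0\le S'-S-\langle Uh\rangle/S\le1/(2S)$. Substituting (9) gives (a). For (b), substitute (9) into $A'\ge\langle U'U_+\rangle/A$.

Put $\beta=2m/S\le1$ and $V=U'-e$. Pointwise,

$$V_-\le(1-1/S)U_-+\beta,\qquad V_+\le(1+1/S)U_+-\beta\,1_{U>\beta}.$$

These give (c) and the second part of (d). By Cauchy–Schwarz, $\nu(U>\beta)\ge(m-\beta)^2/A^2\ge\theta^2-4/S$. Since $8m/S^2\le4/S$, the first part of (d) follows. ∎

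The same factor $g$ appears in (b) and (d), so $\theta$ can increase only through the error. This makes linear growth irreversible once it has started.

**Lemma 2.** *Suppose that $B_j\le2A_j$ and $\theta_j\le0.6$, and that for some $\tau\le10^{-6}$,*

$$2\|M_{j+k}\|+4\le\tau A_j^{0.4}(A_j+k)^{0.6}\quad\text{for all }k\ge0 .$$

*Then $A_{j+k}\ge A_j+k/30$ and $\theta_{j+k}\le\theta_j+10^4\tau$ for all $k\ge0$.*

*Proof.* The case $k=0$ of the hypothesis gives $A_j\ge4/\tau$. We prove the claims by induction, together with $B\le2A$. At layer $j+k$ they imply

$$A\le S\le3A,\qquad \theta\le2/3,\qquad \varepsilon\le30\tau A_j^{0.4}(A_j+k)^{-0.4}.$$

Lemma 1 then gives $A'\ge A+1/27-\varepsilon\ge A+1/30$ and $B'\le2A-2/9+\varepsilon\le2A'$. It also gives

$$\theta'\le\frac{gm+\varepsilon}{gA-\varepsilon}\le\theta+\frac{4\varepsilon}{A}\le\theta+3600\,\tau A_j^{0.4}(A_j+k)^{-1.4}.$$

The last terms sum to less than $10^4\tau$. ∎

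#### Large inputs force linear growth

We next show that linear growth must start. If $\Sigma_k$ grew more slowly than $k$, the branch would be damped too weakly, and a large input would grow faster than linearly. This is incompatible with (6).

**Lemma 3.** *For $\gamma\in(1/2,1)$, $\ell_0\ge1$ and $\alpha>0$ there is a $K$ with the following property. For all $s,q>0$ there is an $\ell_1$ such that $\Sigma_0\le s$ and $\nu(\mathcal X_K)\ge q$ imply*

$$\mathrm P(\Sigma_k\le\gamma k\ \text{ for all }\ell_0\le k\le\ell_1)\le\alpha .$$

*Neither $K$ nor $\ell_1$ depends on $n$ or $\nu$.*

*Proof.* Call the displayed event $F$ and fix $x\in\mathcal X_K$. Let $\eta_{k+1}$ be the channel average of $f(W_{k+1}v_k)$, where $v_k=\hat z_k(x)/r_k(x)$, or $v_k=\mathbf 1$ if $r_k(x)=0$. By rotation invariance the $\eta_k$ are i.i.d. They are nonnegative, with mean one and variance at most $\pi$.

Let $b_{k+1}=\langle\bar z_{k+1}-\bar z_k\rangle\ge0$, so that $\mathrm Eb_k\le1$. At the input $x$,

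$$u_{k+1}=u_k+r_k\eta_{k+1}-b_{k+1},\qquad r_k\ge|y_k|_1/\Sigma_k\ge|u_k|/\Sigma_k,\tag{10}$$

where the first inequality is Cauchy–Schwarz.

By Chebyshev's inequality, choose $j>\ell_0$ such that $\sum_{k=\ell_0}^{j-1}\eta_{k+1}/k\ge2$ except with probability $\alpha/3$. We take $\ell_1>j$ and work on the intersection of this event with $F$. Put $b=b_1+\dots+b_j$. All coordinates of $z_k$ and $\langle z_k\rangle$ are nondecreasing in $k$, so $|y_k|_1\ge(\overline{f(y_0)}-b)_+$ for $k\le j$. Since $2\overline{f(y_0)}=|y_0|_1+u_0$, we obtain

$$u_j\ge u_0+2\big(\overline{f(y_0)}-b\big)-b>K-3b .$$

For $j\le k<\ell_1$, (10) gives $u_{k+1}\ge(1+\eta_{k+1}/(\gamma k))u_k-b_{k+1}$, whatever the sign of $u_k$. The product of these factors satisfies

$$\Pi_\ell=\prod_{k=j}^{\ell-1}\Big(1+\frac{\eta_{k+1}}{\gamma k}\Big)\ge e^{-Z}\Big(\frac\ell j\Big)^{1/\gamma},\qquad Z=\sup_\ell\Big|\sum_{k=j}^{\ell-1}\frac{\eta_{k+1}-1}{\gamma k}\Big|+\sum_{k\ge j}\frac{\eta_{k+1}^2}{\gamma^2k^2}.$$

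Solving the recursion, we find

$$u_{\ell_1}\ge\Pi_{\ell_1}(K-Y),\qquad Y=3b+e^Z\sum_{k>j}b_k(j/k)^{1/\gamma}.$$

The expectations of $b$, of $Z$ (by Doob's inequality) and of the last sum are bounded in terms of $j$ and $\gamma$ only. We can therefore choose $K$, independently of $n$, $\nu$ and $x$, such that $Y+e^Z\le K$ except with probability $\alpha/3$. It follows that

$$\mathrm P(F)\le2\alpha/3+\mathrm P\big(u_{\ell_1}(x)\ge(\ell_1/j)^{1/\gamma}\big).$$

By (6), $\mathrm E\langle u_{\ell_1}^2\rangle\le3(s^2+\ell_1^2+\pi\ell_1)$. For some $x\in\mathcal X_K$, the value $\mathrm Eu_{\ell_1}(x)^2$ is at most this bound divided by $q$. Since $\gamma<1$, Markov's inequality at that $x$ makes the last probability smaller than $\alpha/3$ for large $\ell_1$. ∎

#### The forward law

Combining the lemmas gives collapse at a depth that is bounded independently of the width.

**Theorem 1.** *For $\alpha,s>0$ and $0<t\le1/10$ there are constants $K,C$, and for each $q>0$ a depth $\ell_1$, all independent of $n$ and $\nu$, with the following property. If $\Sigma_0\le s$ and $\nu(\mathcal X_K)\ge q$, then with probability at least $1-\alpha$, for all $\ell\ge\ell_1$,*

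$$\Sigma_\ell\ge\frac\ell{40},\qquad \frac1{n^2}\sum_{i,i'}\langle\hat z_{\ell,i}\hat z_{\ell,i'}\rangle\ge1-C\ell^{-0.8},\qquad \langle r_\ell\rangle\le7t .$$

*Proof.* By (7), there is $H=H(\alpha,s)$ such that $\|M_k\|\le Hk^{0.6}$ for all $k\ge1$, except with probability $\alpha/2$. Take $\gamma=1-t^2/2$, and take $\ell_0$ large in terms of $H,s,t$. By Lemma 3, outside another event of probability $\alpha/2$, some $\ell_*\in[\ell_0,\ell_1]$ has $\Sigma_{\ell_*}>\gamma\ell_*$.

Then $S_{\ell_*}\ge\gamma\ell_*-H\ell_*^{0.6}$. Since $S$ changes by at most one per layer, $S_k\ge\ell_*/3$ and $\varepsilon_k=O(\ell_*^{-0.4})$ for $\ell_*/2\le k\le\ell_*$. If $B_k>tS_k$ throughout this range, Lemma 1(a) would give $S_{\ell_*}\le(1-t^2)\ell_*+O(\ell_*^{0.6})$, a contradiction.

Hence some $j$ in this range has $B_j\le tS_j$. At that layer $A_j\ge S_j/2\ge j/6$ and $\theta_j\le B_j/A_j\le2t$. Lemma 2 applies with $\tau=O(\ell_0^{-0.4})$ and gives $A_\ell\ge\ell/30$ and $\theta_\ell\le3t$ for all $\ell\ge j$.

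Now $\Sigma\ge S-\|M\|$, and (8) gives $\langle r\rangle\le2\theta+\varepsilon$. The mean correlation equals $1-\|\hat z^\perp\|^2$, which is at least $1-4\|M\|^2/S^2$ by (8). Enlarging $\ell_1$ completes the proof. ∎

**Theorem 2.** *If $\nu$ is far-reaching, then almost surely, for all channels $i,i'$,*

$$\sigma_{\ell,i}/\ell\to1,\qquad \langle\hat z_{\ell,i}\hat z_{\ell,i'}\rangle=1-O(\ell^{-0.8}),\qquad \langle r_\ell\rangle\to0 .$$

*Proof.* Theorem 1 applies for every $\alpha$ and $t$. So almost surely $\liminf\Sigma_k/k>0$ and $\langle r_k\rangle\to0$. By (7), the first of these implies

$$\varepsilon_k=O(k^{-0.4}),\qquad \sigma_{k,i}=S_k\big(1+O(k^{-0.4})\big).\tag{11}$$

Now (8) gives the correlations and $m_k/S_k\to0$. Lemma 1(c) then gives $B_k=o(k)$, and Lemma 1(a) gives $S_{k+1}-S_k\to1$. ∎

Since $\langle r_\ell^2\rangle=1$ while $\langle r_\ell\rangle\to0$, the unit variance is carried by a vanishing fraction of the data. By contrast, for the identity activation and for the block $z+Wf(\hat z)$, the sequence $y_\ell$ is itself a martingale and $\mathrm E\Sigma_\ell^2=O(\ell)$.

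### 2.2 Back propagation

In the infinite-batch rule of [3], the normalizing statistics are not differentiated. The deltas obey $\delta_\ell=J_{\ell,L}^\top\delta_L$, where

$$J_{\ell,L}=(I+G_L)\cdots(I+G_{\ell+1}),\qquad G_{k+1}=\mathrm{diag}\big(f'(W_{k+1}\hat z_k)\big)W_{k+1}D_k^{-1}.$$

If $\delta_L$ is centered, has identity covariance and is independent of everything else, the variance of $\delta_\ell$ per channel is $\|J_{\ell,L}\|^2/n$. By (5),

$$\mathrm E_k[G_{k+1}]\,v=\big(\hat z_k/r_k,\ D_k^{-1}v\big)\,\mathbf 1 .\tag{12}$$

This term expands the direction $\mathbf 1$ for inputs far above the mean and contracts it for inputs far below. The next lemma handles the contracting case.

**Lemma 4.** *Let $G_{k+1}$ be any square matrices of a fixed size, determined by $W_1,\dots,W_{k+1}$. Suppose that $|G_{k+1}|\le c_k|W_{k+1}|$, where $c_k$ is determined by $W_1,\dots,W_k$. Almost surely on the event*

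$$c_k=O(1/k),\qquad \|I+\mathrm E_kG_{k+1}\|_{\rm op}\le1+O(k^{-1.3}),$$

*the products $(I+G_L)\cdots(I+G_{\ell+1})$ are bounded uniformly in $\ell\le L$.*

*Proof.* Write $\widetilde G_k=\mathrm E_kG_{k+1}$. On the event, the series $\sum_kk^{0.4}(G_{k+1}-\widetilde G_k)$ has summable conditional variances, so it converges almost surely. Summation by parts gives $R_k=\sum_{j\ge k}(G_{j+1}-\widetilde G_j)=O(k^{-0.4})$. We have

$$(I+R_{k+1})(I+G_{k+1})=(I+\widetilde G_k)(I+R_k)-\widetilde G_kR_k+R_{k+1}G_{k+1}.$$

Almost surely $|W_k|=O(k^{0.1})$. Hence for large $k$ the operator norm of $(I+R_{k+1})(I+G_{k+1})(I+R_k)^{-1}$ is at most $1+O(k^{-1.3})$. Multiplying these matrices proves the claim. ∎

We now assume that $\nu$ has a density and satisfies a Poincaré inequality: $\mathrm{Var}_\nu(h)\le C_\nu\|\nabla h\|^2$ for all Lipschitz $h$. Nondegenerate Gaussians have these properties and are far-reaching.

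**Theorem 3.** *Let $\nu$ be far-reaching, with a density and a Poincaré inequality. Almost surely:*

- *(a) $\|J_{\ell,L}\|^2=(L/\ell)^2L^{o(1)}$ as $L\to\infty$, uniformly in $1\le\ell\le L$;*
- *(b) $\sup_{\ell\le L}|J_{\ell,L}(x)|<\infty$ for $\nu$-almost every $x$, where the supremum is over both $\ell$ and $L$.*

#### Proof of (a): the mean square

Let $\sigma_k^*=\min_i\sigma_{k,i}$. The operator norm of (12) is at most $1/\sigma_k^*$. For even $p$ and $\sigma_k^*\ge1$, expanding the Frobenius norm therefore gives

$$\mathrm E_k|J_{\ell,k+1}|^p\le\big(1+p/\sigma_k^*+C_{p,n}/(\sigma_k^*)^2\big)|J_{\ell,k}|^p .$$

Fix $0<t<1$ and an integer $H\ge2$. Let $T$ be the first $k\ge H$ with $\sigma_k^*<k/(1+t)$. For $H\le\ell\le L$, iteration gives

$$\mathrm E\big[\|J_{\ell,L}\|_p^p\,1_{T\ge L}\big]\le C(L/\ell)^{p(1+t)}.$$

Apply Markov's inequality and Borel–Cantelli over the pairs $(\ell,L)$. On $\{T=\infty\}$ we get $\|J_{\ell,L}\|_p\le(L/\ell)L^{t+3/p}$ for all large $L$ and all $H\le \ell\le L$.

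By Theorem 2, almost surely $T=\infty$ for some $H$. The first $H$ factors are bounded uniformly in $x$. Since $t$ is arbitrary and the norms increase with $p$, we conclude that for every fixed $p$, uniformly in $\ell$,

$$\|J_{\ell,L}\|_p\le(L/\ell)L^{o(1)},\qquad \|J_{0,L}\|_p\le L^{1+o(1)}.\tag{13}$$

The map $x\mapsto z_L(x)$ is Lipschitz, and its derivative is $J_{0,L}$ almost everywhere. The Poincaré inequality, Theorem 2 and Hölder's inequality give, for large $L$,

$$cL\le\|J_{0,L}\|_2\le\|J_{\ell,L}\|_4\|J_{0,\ell}\|_4\le\|J_{\ell,L}\|_2^{1/3}\|J_{\ell,L}\|_8^{2/3}\|J_{0,\ell}\|_4 .$$

Bounding the last two factors by (13) yields $\|J_{\ell,L}\|_2\ge(L/\ell)L^{-o(1)}$. ∎

#### Proof of (b): a single input

We first show that $\langle r_k\rangle$ decays more slowly than any power. Apply the Poincaré inequality to $\min(|y_{k,i}|,R)^2$, use Cauchy–Schwarz, and let $R\to\infty$. With (13), this gives

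$$\|y_{k,i}\|_4^2\le\sigma_{k,i}^2+C\|J_{0,k}\|_4^2\le k^{2+o(1)}.$$

So $\|r_k\|_4\le k^{o(1)}$. Hölder's inequality $1=\langle r_k^2\rangle\le\langle r_k\rangle^{2/3}\langle r_k^4\rangle^{1/3}$ and (8) then imply

$$\langle r_k\rangle\ge k^{-o(1)},\qquad m_k\ge k^{1-o(1)}.\tag{14}$$

Suppose that for some $j$, a set of inputs of mass $q>0$ had $U_k>1$ for all $k\ge j$. Lemma 1(d), (11) and (14) would give $m_{k+1}/m_k\le1+(1-2q+o(1))/k$. Then $m_k\le k^{1-2q+o(1)}$, contradicting (14).

Thus almost every $x$ has $U_k(x)\le1$ infinitely often, and also $\Xi(x)<\infty$. Fix such an $x$. For large $k$ we have $r_k\le2|U_k|/k+O(k^{-0.4})$ and $\langle r_k\rangle\ge2k^{-0.1}$. Whenever $k$ is large and $U_k\le1$, (6) therefore gives

$$U_{k+1}\le(1-2/k)U_k-k^{-0.1}.$$

The condition $U_k\le1$ persists, and iteration gives $U_k\le-ck^{0.9}$ eventually. Since $M_k(x)=O(k^{0.6})$, (11) implies $\hat z_k/r_k=-\mathbf 1+O(k^{-0.3})$. Substituting into (12), we find

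$$\mathrm E_kG_{k+1}=-\frac1{S_k}\frac{\mathbf 1\mathbf 1^\top}{n}+O(k^{-1.3}).$$

The matrix $\mathbf 1\mathbf 1^\top/n$ is an orthogonal projection, so Lemma 4 and Fubini's theorem finish the proof. ∎

The lower bound in (a) survives averaging over the weights. The law $L/\ell$ therefore fails for this block in the averaged sense of [3] as well, for every fixed choice of $\mathrm{Var}[w]$.

## 3 Finite Batches

In this section $\nu$ is uniform on $N\ge3$ distinct inputs, with no constant channel. We now use the exact Jacobian $\mathcal J_{\ell,L}$ of the whole batch, as computed by backpropagation, including the derivatives of the batch means and variances.

For a nonempty proper subset $\mathcal I$ of the batch, let $\phi_{\mathcal I}$ be its indicator, standardized to mean zero and variance one. For a single input this is the vector (4).

**Theorem 4.** *Almost surely on the event $\mathcal G=\{\liminf\Sigma_\ell/\ell>0\}$, there is an input $a$ such that, for every channel $i$,*

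$$\hat z_{\ell,i}=\phi_{\{a\}}+O(\ell^{-0.4}),\qquad \frac{\sigma_{\ell,i}}\ell\to1-\frac2N,\qquad \sup_{\ell\le L}|\mathcal J_{\ell,L}|<\infty .$$

*The event $\mathcal G$ always has positive probability. For $\alpha,s>0$ there is a $K$, independent of $n$ and $N$, such that $\mathrm P(\mathcal G)\ge1-\alpha$ whenever $\Sigma_0\le s$ and one input lies in $\mathcal X_K$.*

The last assertion is Theorem 1 with $q=1/N$. It implies that $\mathrm P(\mathcal G)\to1$ as $N\to\infty$ for i.i.d. inputs from a far-reaching law with a density. Indeed, the empirical means and variances converge, and every $\mathcal X_K$ is eventually occupied. We prove the other assertions in turn.

#### Forward propagation

On $\mathcal G$ the estimates (11) hold. Both $S_k$ and $m_k$ are of order $k$, because $2m_k\ge S_k/\sqrt N$. The error in (9) is $O(k^{-0.4})$ at each input.

For large $k$, (9) shows that $U_k(a)\le0$ implies $U_{k+1}(a)<0$. The set $\{U_k>0\}$ is therefore eventually a fixed set $\mathcal I$, of mass $p\in(0,1)$. From then on,

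$$m_{k+1}=\big(1+(1-2p)/S_k\big)m_k+O(k^{-0.4}).$$

For two inputs on the same side, the difference $d_k=U_k(a)-U_k(b)$ satisfies

$$d_{k+1}=(1\pm1/S_k)d_k+O(k^{-0.4}),$$

with the plus sign inside $\mathcal I$ and the minus sign outside. Outside $\mathcal I$, summation gives $d_k=O(k^{0.6})$.

Inside $\mathcal I$, the ratio $\psi_k=|d_k|/m_k$ is bounded and obeys $\psi_k\le\psi_{k+1}/(1+c/k)+O(k^{-1.4})$ for some $c>0$. Iterating this to infinity gives $\psi_k=O(k^{-0.4})$, so again $d_k=O(k^{0.6})$.

With (8), we obtain $\hat z_{k,i}=\phi_{\mathcal I}+O(k^{-0.4})$. Moreover $B_k^2/S_k^2\to p$, so Lemma 1(a) gives $S_k/k\to1-2p$. In the Appendix we show that $\mathcal I$ almost surely has only one element.

#### Back propagation

The derivative of batch normalization in channel $i$ maps a perturbation $v_i$ of the batch to

$$\sigma_{k,i}^{-1}\big(v_i-\langle v_i\rangle-\hat z_{k,i}\langle\hat z_{k,i}v_i\rangle\big)=S_k^{-1}\Lambda v_i+O(k^{-1.4})\|v_i\| .$$

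Here $\Lambda$ is the orthogonal projection onto functions that have mean zero and vanish at $a$. At every input other than $a$ we have $\hat z_k/r_k=-\mathbf 1+O(k^{-0.4})$. By (5), the conditional mean of the exact branch Jacobian is therefore

$$v\mapsto-S_k^{-1}(\Lambda\bar v)\mathbf 1+O(k^{-1.4})\|v\| .$$

The map $v\mapsto(\Lambda\bar v)\mathbf 1$ is an orthogonal projection, so Lemma 4 bounds $\mathcal J_{\ell,L}$.

The only input at which (12) expands is $a$, and the derivatives of the statistics cancel this expansion. These are the terms that the infinite-batch rule drops.

#### Positive probability

Choose $w$ such that $v=w\cdot\hat z_0$ takes distinct values on the batch. Consider the map $\mathcal Tv=v_+-\langle v_+\rangle$, which also underlies the simplified model of [12]. Its iterates are

$$\mathcal T^kv=(v-c_k)_+-\langle(v-c_k)_+\rangle,\qquad c_1=0,\qquad c_{k+1}=c_k+\langle(v-c_k)_+\rangle .$$

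The thresholds $c_k$ increase to $\max v$ without reaching it. So some $\mathcal T^jv$ is a positive multiple of some $\phi_{\{a\}}$. For this function, $\theta=N^{-1/2}<0.6$ and $B<A$.

Take $W_1=t_1\mathbf 1w^\top$ and $W_k=t_k\mathbf 1\mathbf 1^\top$ for $2\le k\le j$, choosing $t_1,\dots,t_j$ successively large. This makes $\Sigma_j$ arbitrarily large and $y_j/\Sigma_j$ arbitrarily close to $\phi_{\{a\}}\mathbf 1$. By continuity, the same holds on an open set of weights, which has positive probability.

Restart the decomposition (6) at layer $j$. By (7), the hypotheses of Lemma 2 then hold with conditional probability at least $1/2$, and they imply $\mathcal G$. ∎

## 4 Discussion

We have shown that the position of the ReLU in the branch changes the growth exponents of a batch normalized ResNet. With the ReLU before the addition and Gaussian data, the linear laws (2) become the quadratic laws (3), and the features collapse to rank one. The mean square gradient is also a poor guide in this model, since it diverges while almost every individual gradient stays bounded.

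Our results concern fully connected networks at initialization, and we have not run experiments. The constants are not optimized. For Gaussian inputs the mass $q$ in Theorem 1 can be very small at large width, so our bound on the onset of collapse then grows with the width.

We have not proved that $\mathrm P(\mathcal G)=1$ for each fixed finite batch. This question, the factor $L^{o(1)}$ in Theorem 3, and the true onset depth for inputs of nearly equal norm remain open.

## Appendix

We prove that two distinct inputs $a,b$ almost surely do not both belong to $\mathcal I$. The plan is the usual one for unstable equilibria [13]: we show that a tie has a uniformly positive chance of breaking. Here the noise degenerates at a tie, and we obtain this chance by a change of measure.

#### Localization

Put $\Delta_k=z_k(a)-z_k(b)$. The homogeneity argument at the start of Section 2 shows that $\Delta_k\neq0$ for all $k$, almost surely. For an integer $H$, let $T$ be the first $k\ge H$ at which one of the following fails:

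$$u_k(a),\,u_k(b)\ge k/H,\qquad k/H\le\|u_k\|\le k,\qquad \|y_k^\perp\|\le k^{0.7},\qquad |\Delta_k|\le k^{0.7}.$$

If $a,b\in\mathcal I$, the forward estimates of Section 3 give $T=\infty$ for all large $H$. Also, $y_k^\perp=M_k^\perp$ has second moment $O(k)$, so Fatou's lemma gives $\liminf\|y_k^\perp\|/\sqrt k<\infty$ almost surely. It therefore suffices to show that, for each $H$,

$$\Omega_H=\{T=\infty,\ \ \|y_\ell^\perp\|\le H\sqrt\ell\ \text{ infinitely often}\}$$

has probability zero. The constants below depend only on $H,n,N$.

#### The difference of two inputs

We have

$$\Delta_{k+1}=\Delta_k+\big(r_k(a)-r_k(b)\big)\mathbf 1+\zeta_{k+1},$$

where the coordinates of $\zeta_{k+1}$ are conditionally i.i.d. and centered. For large $k<T$, the whole increment is $O(|W_{k+1}||\Delta_k|/k)$, and $\mathrm E_k|\zeta_{k+1}|^2=O(|\Delta_k|^2/k^2)$.

Up to relative errors $O(\|y_k^\perp\|/k)$, the matrix $D_k$ equals $\|u_k\|I$, and $\hat z_k(a)$ and $\hat z_k(b)$ are positive multiples of $\mathbf 1$. Hence

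$$r_k(a)-r_k(b)=\frac{(\hat z_k(a)+\hat z_k(b),\,D_k^{-1}\Delta_k)}{r_k(a)+r_k(b)}=\frac{\bar\Delta_k}{\|u_k\|}+O\Big(\frac{\|y_k^\perp\||\Delta_k|}{k^2}\Big).\tag{15}$$

We also need a lower bound on the noise. Since $f(u)-f(-u)=u$, negating the first row $w$ of $W_{k+1}$ changes $\zeta_{k+1,1}$ by $-w\cdot D_k^{-1}\Delta_k$. Symmetry of $w$ then gives $\mathrm E_k|\zeta_{k+1,1}|\ge|D_k^{-1}\Delta_k|$. By Jensen's inequality,

$$\mathrm E_k|\bar\zeta_{k+1}|\ge\tfrac1n\mathrm E_k|\zeta_{k+1,1}|\ge c|\Delta_k|/k .\tag{16}$$

#### Change of measure

Let $\rho_k=\bar\Delta_k/|\Delta_k|\in[-1,1]$ and

$$F=\{T<\infty\}\cup\Big\{\sum_{k\ge1}(1-\rho_k^2)/k<\infty\Big\}.$$

Condition on the weights up to a large layer $\ell<T$ at which $\|y_\ell^\perp\|\le H\sqrt\ell$. Exchanging $a$ and $b$ if necessary, assume $\rho_\ell\ge0$. For a constant $\lambda$ chosen below, and $\ell\ge4\lambda^2$, define

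$$\frac{d\mathrm Q}{d\mathrm P}=\prod_{k=\ell}^{2\ell-1}\Big(1+\frac\lambda{\sqrt\ell}\big(\operatorname{sign}\bar\zeta_{k+1}-\mathrm E_k\operatorname{sign}\bar\zeta_{k+1}\big)\Big).$$

The second moment of this density is at most $e^{\lambda^2}$. Each factor lies in $[0,2]$, so one-step conditional second moments at most double under $\mathrm Q$.

Each factor is also symmetric in the rows of $W_{k+1}$, so the added drift is the same in every channel. This has two consequences. First, $y_k^\perp$ remains a martingale, and $\mathrm E_{\mathrm Q}\|y_k^\perp\|\le C\sqrt k$ for $k\ge\ell$. Second, the conditional mean of $\zeta_{k+1}$ becomes $h_k|\Delta_k|\mathbf 1$ for a scalar $h_k$. By (16), $h_k\ge c\lambda/(k\sqrt\ell)$ for $\ell\le k<\min(2\ell,T)$, while $h_k=0$ for $k\ge2\ell$.

The function $\Delta\mapsto\bar\Delta/|\Delta|$ is bounded, smooth away from zero and homogeneous of degree zero. Its derivative along $\mathbf 1$ is $(1-\rho^2)/|\Delta|$, and its Taylor remainder for any increment $v$ is $O(|v|^2/|\Delta|^2)$. By (15), for $\ell\le k<T$,

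$$\rho_{k+1}-\rho_k=(1-\rho_k^2)\Big(\frac{\rho_k}{\|u_k\|}+h_k\Big)+\mathcal E_{k+1}-\mathcal E_k,\qquad \mathcal E_\ell=0 .\tag{17}$$

Each increment of $\mathcal E$ has three parts: a $\mathrm Q$-martingale difference with second moment $O(k^{-2})$, a term $O(\|y_k^\perp\|/k^2)$, and a term $O(|W_{k+1}|^2/k^2)$. Stop $\mathcal E$ at $T$. Doob's and Markov's inequalities give a constant $C_1$, independent of $\lambda$, such that

$$\mathrm Q\big(\sup_k|\mathcal E_k|\le\omega\big)\ge\tfrac12,\qquad \omega=C_1/\sqrt\ell .$$

Choose $\lambda=(H+12)C_1/c$. Suppose that $\sup_k|\mathcal E_k|\le\omega$ and $T=\infty$, and put $\tilde\rho_k=\rho_k-\mathcal E_k$.

For $\ell\le k<2\ell$, if $\tilde\rho_k\ge0$ then $\rho_k\ge-\omega$, so $\rho_k/\|u_k\|+h_k\ge12\omega/k$. By (17) and induction, $\tilde\rho_k$ is nonnegative and nondecreasing on this range. Moreover $\tilde\rho_{2\ell}\ge2\omega$. Otherwise $|\rho_k|\le3\omega$ throughout the range, so $1-\rho_k^2\ge1/2$ for large $\ell$, and (17) would give a total increase of at least $3\omega$.

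For $k\ge2\ell$, induction now gives $\rho_k\ge\omega$ and $\tilde\rho_{k+1}-\tilde\rho_k\ge\omega(1-\rho_k^2)/k$. Since $\tilde\rho_k$ is bounded, $F$ occurs. Thus $\mathrm Q(F)\ge1/2$, and Cauchy–Schwarz gives

$$\mathrm P(F\mid W_1,\dots,W_\ell)\ge\tfrac14e^{-\lambda^2}.$$

On $\Omega_H$ this bound holds for infinitely many $\ell$. By Lévy's zero–one law, $F$ holds almost surely on $\Omega_H$.

#### Conclusion

We return to the measure $\mathrm P$. On $\{T=\infty\}$, the relative increments of $\Delta_k$ tend to zero almost surely. Taylor expansion and (15) give

$$\log\frac{|\Delta_{k+1}|}{|\Delta_k|}=\frac{\rho_k^2}{\|u_k\|}+\frac{(\Delta_k,\zeta_{k+1})}{|\Delta_k|^2}+O(k^{-1.3}).$$

The middle terms are martingale differences with conditional variances $O(k^{-2})$, so their sum converges. On $\Omega_H\cap F$ we have $\|u_k\|\le k$ and $\sum_k(1-\rho_k^2)/k<\infty$. It follows that $\log|\Delta_k|\ge\log k-O(1)$, which contradicts $|\Delta_k|\le k^{0.7}$. Hence $\mathrm P(\Omega_H)=0$. ∎
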